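# How Much Amplification Does Compressed Distributed Gradient Descent Need? A Phase Transition Governed by Pisot Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ADC-DGD method of Zhang, Liu, Zhu and Bentley, each node multiplies its state differential by $k^\gamma$ before compressing it. We ask how small $\gamma$ can be when the compressor is randomized rounding and the step-size decays as $k^{-\eta}$. We obtain three results for strongly convex problems on arbitrary connected networks. i) The critical exponent is exactly $\eta/2$. Below it, the mean-square error tends to infinity, although it stays bounded with no amplification at all. ii) If the amplifier is rounded down to a power of $r$, the critical exponent depends on the arithmetic of $r$. It is $0$ for integers, lies in $[\eta/3,\eta/2)$ for irrational Pisot numbers, and equals $\eta/2$ for every other $r$. The constant $1/3$ is optimal. iii) For every Pisot ratio and every $0<\gamma<\eta$, the iterates converge almost surely and the fraction of nonzero messages tends to zero.

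## I. Introduction

Distributed gradient descent (DGD) [2] lets a network minimize a sum of local objectives by exchanging iterates. If the exchanged values are compressed directly, the compression errors prevent convergence. Amplified-differential compression DGD (ADC-DGD) [1] repairs this by transmitting state differentials magnified by $k^\gamma$, which divides the error variance by $k^{2\gamma}$. Its convergence theorems require $\gamma>1/2$.

This leaves three questions. *i) How much amplification is necessary? ii) Is a little amplification better than none? iii) Is the growth rate of the amplifier all that matters?* We answer them for randomized rounding, the compressor used in the experiments of [1].

- The amplifier $k^\gamma$, with $0<\gamma<\eta$, gives mean-square error $\Theta(k^{\eta-2\gamma})$. A small positive exponent is therefore worse than $\gamma=0$.
- Rounding $k^\gamma$ down to a power of two changes the error to $\Theta(k^{-\gamma})$. This is an improvement by a factor $k^{\eta-\gamma}$, and the number of nonzero messages falls by at least the same order.
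- For powers of a general $r>1$, the critical exponent improves if and only if $r$ is a Pisot number. Thus the golden ratio helps, while $3/2$, $\sqrt2$ and $e$ do not.

Section II discusses earlier work, and Section III sets up the model. Section IV states and proves the theorems, and Section V concludes. Technical proofs are in the appendices.

## II. Related Work

*1) Rounding to a Fixed Grid:* Nedić *et al.* [3] bound the error of subgradient methods on a fixed grid. Lu and De Sa [5] show that direct unbiased rounding cannot converge exactly. Two further observations are ancestors of our upper bounds. Aysal, Coates and Rabbat [4] show that randomly rounded averaging is absorbed at a common grid point. Li *et al.* [6] use, on a single machine, the fact that rounding variance is proportional to step length. Our potential in Lemma 3 extends the count of disagreeing pairs in the voter model [15].

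*2) Exact Convergence with Compression:* Exactness can be restored by zooming [7], by differencing or extrapolation [8], by damped averaging [9], or by updates that preserve the network mean [10]. The closest work is [1], whose analysis uses only the mean and variance of the compression error. In our setting that approach yields $O(k^{\eta-2\gamma})$ for every amplifier of order $k^\gamma$. We show when this bound is attained and when it can be beaten. Mean-preserving methods avoid the drift studied here, and we claim no advantage over them.

*3) Expansions in Non-Integer Bases:* Finiteness arguments based on bounded Galois conjugates are classical [11], [12]. We also use Barge's theorem that Pisot numbers are weakly finitary [13]. The golden ratio has been used in analog-to-digital conversion for robustness to circuit imperfections [14]. We know of no earlier convergence threshold in distributed optimization that depends on the arithmetic of the zoom ratio.

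## III. ADC-DGD with Randomized Rounding

### A. The Model: A Primer

There are $N\ge2$ nodes, and node $i$ holds $f_i:\mathbb R^P\to\mathbb R$. The consensus matrix $W$ is symmetric, nonnegative and doubly stochastic. Its diagonal is positive and its graph is connected. Put $Z=W\otimes I_P$. A bar denotes the average over nodes, and $\Pi$ subtracts this average. Then $\beta=\|Z\Pi\|<1$.

Randomized rounding $Q$ sends $z\in\mathbb R$ to an integer $m$ with probability $\max\{0,1-|z-m|\}$. It acts independently across entries and iterations. This is Example 1 of [1] with the integer partition. If $z$ has fractional part $\phi$, then
$$\mathbb EQ(z)=z,\qquad \mathbb E|Q(z)|=|z|,\qquad \mathbb E|Q(z)-z|=2\,\mathbb E(Q(z)-z)^2=2\phi(1-\phi).\tag{1}$$

### B. Misaligned Grids: A Motivating Example

Suppose two nodes hold estimates one grid cell apart, and the amplifier is then multiplied by $r$. Their difference is now $r$ cells, and messages can change it only by integers.

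If $r=2$, they can agree again. If $r=3/2$, their difference after $j$ zooms is an odd multiple of $2^{-j}$. They never agree again, so the consensus step keeps producing rounding noise. If $r$ is the golden ratio, they can recover after a second zoom:
$$r\ \to\ r-1\ \xrightarrow{\text{zoom}}\ r(r-1)=1\ \to\ 0.$$

## IV. ADC-DGD with a Staircase Amplifier

### A. The Algorithm

Fix $\alpha>0$ and $0\le\gamma<\eta<1$. For $k\ge1$ let
$$\alpha_k=\alpha k^{-\eta},\qquad a_k=\begin{cases}r^{\lfloor\gamma\log_r k\rfloor},&r>1,\\ k^\gamma,&r=1.\end{cases}$$
In all cases $k^\gamma/r\le a_k\le k^\gamma$.

---
**Algorithm 1:** ADC-DGD with ratio $r$.

**Initialization:** Set $x_0=q_0=0\in\mathbb R^{NP}$, $a_0=1$ and $\alpha_0=\alpha$.

**Main Loop:** For $k\ge0$, let $g_k=(\nabla f_i(x_{i,k}))_{i}$ and compute
$$x_{k+1}=Zq_k-\alpha_kg_k,\qquad z_{k+1}=a_{k+1}(x_{k+1}-q_k).$$
Transmit $d_{k+1}=Q(z_{k+1})$ and update the shared estimates by $q_{k+1}=q_k+d_{k+1}/a_{k+1}$.

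---

The case $r=1$ is the method of [1]. The case $\gamma=0$ is DGD with direct rounding.

### B. Main Convergence Results

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz. The average $f=\frac1N\sum_if_i$ is $\mu$-strongly convex, with minimizer $x^*$. For some $i$, $\nabla f_i(x^*)\ne0$.

This assumption is in force throughout. It allows non-convex $f_i$, and both the two-node and the four-node objectives in [1] satisfy it. Define
$$A_k=\|\bar q_k-x^*\|,\qquad M_k=\mathbb EA_k^2,\qquad \gamma_c(r)=\inf\{\gamma\in(0,\eta):M_k\to0\}.$$
Every $x_{i,k}$ is within $O(k^{-\gamma})$ of $\bar q_k$ by Lemma 1, so our rates also hold at each node. Let $S_k$ count the nonzero messages in the first $k$ iterations. Positive constants $c,C$ may depend on all problem and algorithm parameters, but never on time indices.

**Theorem 1 (Smooth Amplifier).** *Let $r=1$ and $0<\gamma<\eta$. Then $M_k=\Theta(k^{\eta-2\gamma})$ and $\mathbb ES_k=\Theta(k)$. Moreover, $\mathbb P(A_k^2\ge ck^{\eta-2\gamma})\ge c$ for all large $k$.*

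A real algebraic integer $r>1$ is a *Pisot number* if its other conjugates have modulus below one. This includes the integers $2,3,\dots$. It is a *Salem number* if the largest modulus of its other conjugates equals one.

**Theorem 2 (Sample Paths).** *Let $r>1$.*

*(a) If $r$ is Pisot and $0<\gamma<\eta$, then for every $\delta>0$, almost surely, $A_k^2=O(k^{-\gamma+\delta})$ and $S_k=O(k^{1-\eta+\gamma+\delta})$.*

*(b) If $r$ is neither Pisot nor Salem and $0<\gamma<\eta/2$, then $\sup_kA_k=\infty$ with positive probability.*

For an irrational algebraic integer $r$, let $r'$ have the largest modulus among its other conjugates. If $r$ is an irrational Pisot number, put $\kappa_r=\log_r(1/|r'|)$. Otherwise put $\kappa_r=0$. In the Pisot case $r|r'|\ge1$, because the norm of $r$ is a nonzero integer. Hence $\kappa_r\le1$.

**Theorem 3 (Critical Exponent).**

*(a) If $r\ge2$ is an integer, then $M_k=\Theta(k^{-\gamma})$ for $0<\gamma<\eta$. Thus $\gamma_c(r)=0$.*

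*(b) If $r$ is an irrational Pisot number, then*
$$\frac\eta3\le\frac{\eta}{2+\kappa_r}\le\gamma_c(r)<\frac\eta2.$$

*(c) For every other $r\ge1$, $\gamma_c(r)=\eta/2$.*

**Remark 1.** For $\gamma=0$, Lemma 4 gives $\sup_kM_k<\infty$. The mean-square error of the original method is therefore bounded at $\gamma=0$, tends to infinity for $0<\gamma<\eta/2$, and tends to zero for $\eta/2<\gamma<\eta$.

### C. Proofs of the Main Theorems

*Step 1) Measuring Misalignment.* Let $\mathcal F_k$ be generated by $d_1,\dots,d_k$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$. Set
$$u_k=a_k\Pi q_k,\quad b_k=a_{k+1}\alpha_kg_k,\quad \epsilon_k=\frac{a_{k+1}}{a_k}-1,\quad e_k=d_k-z_k,\quad V_k=\mathbb E_k\|e_{k+1}\|^2.$$
Thus $u_k$ is the disagreement and $b_k$ is the gradient step, both measured in cells. Algorithm 1 gives
$$z_{k+1}=(1+\epsilon_k)(Z-I)u_k-b_k,\tag{2}$$
$$u_{k+1}=(1+\epsilon_k)u_k+\Pi d_{k+1}=(1+\epsilon_k)Zu_k-\Pi b_k+\Pi e_{k+1}.\tag{3}$$
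By (1) and (2),
$$V_k\le\|z_{k+1}\|_1=\mathbb E_k\|d_{k+1}\|_1\le C(\|u_k\|+\|b_k\|).\tag{4}$$

Let $\Lambda$ be the lattice $\Pi\mathbb Z^{NP}$, and define the *misalignment* $\theta_k=\operatorname{dist}(u_k,\Lambda)$. By (3), $\theta_{k+1}$ is $\mathcal F_k$-measurable, and it equals $\theta_k$ when $\epsilon_k=0$. Put $s=\min\{\eta/2,\eta-\gamma\}$.

**Lemma 1.** *(a) On every sample path, $\|u_k\|+\|d_k\|\le B$, with $B$ independent of $\gamma$. Also $\|x_{i,k}-\bar q_k\|\le Ck^{-\gamma}$ and $\|b_k\|\le Ck^{\gamma-\eta}(1+A_k)$. If $\gamma>0$, then $\|b_k\|\ge ck^{\gamma-\eta}$ for large $k$.*

*(b) For large $k$,*
$$-3L\alpha_kA_k^2-C\alpha_kk^{-2\gamma}\le\mathbb E_kA_{k+1}^2-A_k^2-\frac{V_k}{N^2a_{k+1}^2}\le-\mu\alpha_kA_k^2+C\alpha_kk^{-2\gamma}.\tag{5}$$

*(c) We have $M_k\le Ck^{\eta-2\gamma}$, $\mathbb EA_k^4\le Ck^{2\eta-4\gamma}$ and $\mathbb E\|b_k\|\le Ck^{-s}$.*

*(d) For a suitable constant $K_0$, the numbers $\hat A_n=K_0\max\{1,n^{\eta/2-\gamma}\}$ satisfy $\mathbb P(A_n\le\hat A_n)\ge1/2$. For large $n$, on $\{A_n\le\hat A_n+1\}$, we have $\mathbb E_n\|b_k\|\le Ck^{-s}$ for all $k\ge n$.*

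Suppose $\gamma>0$, $n$ is large, $A_n\le\hat A_n$ and $u_n=0$. Then $z_{n+1}=-b_n$ is nonzero, with entries in $(-1,1)$. With positive probability, $d_{n+1}$ therefore has exactly one nonzero entry, equal to $\pm1$. We call this a *kick*. It changes $A_n$ by at most one.

The next two lemmas say that misalignment causes error, and that disagreement contracts in its absence.

**Lemma 2.** *Let $I_t=\{t-\lceil t^\eta\rceil,\dots,t-1\}$. For large $t$,*
$$t^{2\gamma}M_t\ge c\sum_{k\in I_t}\mathbb EV_k-C,\qquad \sum_{k\in I_t}\mathbb EV_k\ge c\sum_{k\in I_t}\mathbb E\theta_k-Ct^{\eta-s}.$$

**Lemma 3.** *Let $\Phi(y)=\sum_{i,j}\|y_i-y_j\|_1$ and $\Psi(y)=\Phi(y)+\|\Pi y\|$. There is $\rho\in(0,1)$ such that*
$$\mathbb E_k\Psi(u_{k+1})\le\rho(1+\epsilon_k)\Psi(u_k)+C(\theta_{k+1}+\|b_k\|).\tag{6}$$

The seminorm $\Psi$ is equivalent to $\|\Pi\cdot\|$.

*Step 2) Proving Theorem 1.* We show that $\mathbb E\theta_k$ has a positive limit. By (3),
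$$|\theta_t-\theta_n|\le\Big\|\sum_{k=n}^{t-1}\epsilon_ku_k\Big\|,\qquad (I-Z)u_k=u_k-u_{k+1}+\epsilon_kZu_k-\Pi b_k+\Pi e_{k+1}.$$
Here $\epsilon_k\le1/k$ is decreasing, and $I-Z$ is invertible on the range of $\Pi$. Summation by parts and the orthogonality of the $e_k$ give
$$\mathbb E_n|\theta_t-\theta_n|\le Cn^{-1/2}+C\sum_{k\ge n}k^{-1}\mathbb E_n\|b_k\|.\tag{7}$$
By Lemma 1(c), $\mathbb E\theta_k$ converges. Suppose its limit is zero. Then (6) gives $\mathbb E\|u_k\|\to0$.

Put $R(u)=\max_{i,j}\|u_i-u_j\|_\infty$ and $\omega_0=\min_iW_{ii}\in(0,1)$. Note that $\|(Z-I)u\|_\infty\le(1-\omega_0)R(u)$. For every large $n$, some history of positive probability has $A_n\le\hat A_n$ and $R(u_n)\le1$. If $u_n=0$, append a kick. In either case we now have $0<R\le1$.

Next let all nodes send zero until the first time $n'$ with $R(u_{n'})\ge1+\omega_0/2$. During this period $q_k$ is constant and $R(u_k)$ is proportional to $a_k$, so $n'$ is finite. This continuation has positive probability, because
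$$\|z_{k+1}\|_\infty\le(1+\epsilon_k)(1-\omega_0)(1+\omega_0/2)+Cn^{-s}<1.$$

At time $n'$, two entries in the same coordinate differ by $1+\omega_0/2+O(1/n)$. Hence $\theta_{n'}\ge\omega_0/4$. Also $A_{n'}\le\hat A_{n'}+1$. On this history, (7) and Lemma 1(d) give $\mathbb E_{n'}\theta_t\ge\omega_0/8$ for all $t\ge n'$, provided $n$ is large. This contradicts $\mathbb E\theta_t\to0$.

Lemma 2 now gives $\sum_{I_t}\mathbb EV_k\ge ct^\eta$ and $M_t\ge ct^{\eta-2\gamma}$. Lemma 1(c) supplies the upper bound and, through the Paley–Zygmund inequality, the probability bound. Finally, (4) and $\|d_k\|\le B$ give $\mathbb EV_k\le C\,\mathbb P(d_{k+1}\ne0)$, so $\mathbb ES_k=\Theta(k)$. ∎

*Step 3) Aligned Grids.* Fix $n$, and let $G_k=\{\theta_l=0\text{ for all }n<l\le k\}$.

**Lemma 4.** *For $0\le\gamma<\eta$ and every integer $\nu\ge1$,*
$$\mathbb E[A_k^{2\nu};G_k]=O(k^{-\nu\gamma}),\qquad \mathbb E[S_k;G_k]=O(k^{1-\eta+\gamma}).$$

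If $r\ge2$ is an integer, or if $\gamma=0$, then $\theta_k\equiv0$. Lemma 4 thus proves the upper bound in Theorem 3(a).

For the lower bound, we now have $\mathbb E\|b_k\|=O(k^{\gamma-\eta})$. Summing (6) and using $u_k\in\Lambda$ gives
$$\sum_{k\in I_t}\mathbb P(u_k\ne0)=O(t^\gamma)=o(t^\eta).$$
On $\{u_k=0,\ \|b_k\|\le1/2\}$, (1) gives $V_k\ge\|b_k\|_1/2\ge ck^{\gamma-\eta}$. Hence $\sum_{I_t}\mathbb EV_k\ge ct^\gamma$, and Lemma 2 proves Theorem 3(a). ∎

*Step 4) Pisot Ratios Realign.* From now on $r>1$ and $\gamma>0$. Let $t_j$ be the last time with $a_k\le r^j$, and call $(t_{j-1},t_j]$ *epoch $j$*. For large $j$, both $t_j$ and the length of epoch $j$ are $\Theta(r^{j/\gamma})$. The misalignment is constant during an epoch. Put $p_j=\mathbb P(u_{t_j}\ne0)$.

If $u_{t_j}=0$, then $u_k\in\Lambda$ throughout the next epoch. So (6) gives
$$\mathbb E[\|u_k\|;u_{t_j}=0]+\mathbb P(u_k\ne0,\ u_{t_j}=0)\le Ct_j^{-s},\qquad t_j\le k\le t_{j+1}.\tag{8}$$

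**Lemma 5.** *If $r$ is an irrational Pisot number, there are $J\ge1$ and $c_0\in(0,1)$, independent of $\gamma$, such that for large $j$,*
$$p_{j+J}\le(1-c_0)p_j+Ct_j^{-s}.$$

Thus $\sum_jp_j<\infty$, and almost surely $\theta_k=0$ for all large $k$. For integer $r$ this holds trivially. Apply Lemma 4 for each $n$, together with Markov's inequality and the Borel–Cantelli lemma. Taking $\nu>1/\delta$ bounds $A_k$, and taking dyadic $k$ bounds $S_k$. This proves Theorem 2(a). ∎

Now let $\gamma\le\eta/2$, so that $t_j^{-s}=O(r^{-j})$. Choose $\kappa\in(0,1)$ with $r^{-\kappa J}>1-c_0$. This choice does not depend on $\gamma$, and it gives $p_j=O(r^{-\kappa j})$. By (4) and (8), $\mathbb EV_k=O(k^{-\kappa\gamma})$. Inserting this in (5) shows that
$$p_j=O(r^{-\kappa j})\quad\Longrightarrow\quad M_k=O(k^{\eta-(2+\kappa)\gamma}).\tag{9}$$
Hence $\gamma_c(r)\le\eta/(2+\kappa)<\eta/2$. For all other $r$, Lemma 1(c) gives $\gamma_c(r)\le\eta/2$.

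*Step 5) An Algebraic Obstruction to Realignment.*

**Lemma 6.** *Let $r\notin\mathbb Z$ and $0<\gamma<\eta/2$, and suppose $\mathbb P(u_{t_j-1}\ne0)\to0$. Then $p_l\ge c\,r^{-\kappa_rl}/l$ for large $l$. If $r$ is neither Pisot nor Salem, then $p_l\ge c$ for large $l$.*

*Proof.* For large $j$, choose a history of positive probability with $u_{t_j-1}=0$ and $A_{t_j-1}\le\hat A_{t_j-1}$. Append a kick, and call the resulting event $F$.

For $l\ge j$, let $w_l$ be the difference between the kicked entry of $u_{t_l}$ and the same coordinate at another fixed node. Choose the sign so that $w_j=1$. By (3), $w_{l+1}-rw_l\in\mathbb Z$. So $w_l$ is the value at $r$ of a monic integer polynomial. If $r$ is not an algebraic integer, then $w_l$ never vanishes on $F$, and $p_l\ge\mathbb P(F)$.

Otherwise, let $\sigma:\mathbb Q(r)\to\mathbb C$ be the embedding with $\sigma(r)=r'$, and set
$$Y_l=\frac{\sigma(rw_l)-rw_l}{r'-r}.$$
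Since $\sigma$ fixes integers, $\sigma(w_{l+1})=w_{l+1}+(r'-r)Y_l$. Consequently
$$Y_{l+1}=r'Y_l+w_{l+1},\tag{10}$$
and $Y_j=1$.

Within each later epoch, (3) and Lemma 1(d) give
$$\|\mathbb E[u_{k+1}\mid F]\|\le\beta\|\mathbb E[u_k\mid F]\|+Ck^{-s}.$$
Hence $|\mathbb E[w_l\mid F]|\le Ct_l^{-s}$ for $l>j$, with $C$ independent of $j$. Since $|r'|\ge1/r>r^{-s/\gamma}$, (10) yields
$$\left|\frac{\mathbb E[Y_l\mid F]}{(r')^{l-j}}-1\right|\le Ct_j^{-s}\sum_{i\ge1}\left(\frac{r^{-s/\gamma}}{|r'|}\right)^i\le\frac12,$$
once $j$ is fixed large enough.

On the other hand, $Y_l=0$ when $w_l=0$, and always $|Y_l|\le C\sum_{i=0}^{l-j}|r'|^i$. Therefore
$$\mathbb P(w_l\ne0\mid F)\ge\frac{c\,|r'|^{l-j}}{\sum_{i=0}^{l-j}|r'|^i}.$$
The right side has order $r^{-\kappa_rl}$, $1/l$ or $1$, according as $|r'|$ is below, equal to or above one. ∎

*Step 6) Completing the Proofs of Theorems 2 and 3.* Let $r\notin\mathbb Z$ and $0<\gamma<\eta/(2+\kappa_r)$. Put $\delta=\min\{\eta-2\gamma,s\}$, so that $\delta>\kappa_r\gamma$.

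Suppose $M_k$ is bounded. Lemma 2 at $t=t_j$ gives $\mathbb E\theta_{t_j}\le Ct_j^{-\delta}$. Iterating (6) within the epoch gives
$$\mathbb E\|u_{t_j-1}\|+\mathbb E\|u_{t_j}\|\le Ct_j^{-\delta}.\tag{11}$$

Let $\ell$ be the least norm of a nonzero vector of $\Lambda$. If $\|u_{t_l}\|<\ell/(1+r)$ for all $l\ge j$, then the lattice vectors $u_{t_{l+1}}-ru_{t_l}$ all vanish. In that case $r^{l-j}u_{t_j}$ is bounded, which forces $u_{t_j}=0$. Markov's inequality and a union bound therefore give
$$p_j\le Cr^{-j\delta/\gamma},\qquad \mathbb P(u_{t_j-1}\ne0)\le p_{j-1}+\ell^{-1}\mathbb E\|u_{t_j-1}\|\to0.\tag{12}$$
This contradicts Lemma 6. Together with Step 4 and Theorem 1, it proves Theorem 3. ∎

For Theorem 2(b), suppose $\sup_kA_k<\infty$ almost surely. Fix $K$ and let $\tau=\inf\{k:A_k>K\}$. The stopped process $A_{k\wedge\tau}$ is bounded, so summing (5) gives
$$\sum_{k\in I_t}\mathbb E[V_k;k<\tau]\le Ct^{2\gamma}.$$
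Inequality (13) in Appendix B, restricted to $\{k<\tau\}$, then gives $\sum_{I_t}\mathbb E[\theta_k;k<\tau]\le Ct^{\eta-\delta}$.

Take $t=t_j$. The summands are nonincreasing within an epoch, so they are $O(t^{-\delta})$ on the second half of $I_t$. Iterating (6) there, again on $\{k<\tau\}$, proves (11) with expectations restricted to $\{\tau=\infty\}$. Hence (12) holds with all events intersected with $\{\tau=\infty\}$. Letting $K\to\infty$ gives $p_j\to0$ and $\mathbb P(u_{t_j-1}\ne0)\to0$. This contradicts the last assertion of Lemma 6. ∎

### D. Understanding the Role of the Conjugate $r'$

By (10), the conjugate $r'$ limits how quickly a network can forget a misalignment. Two weakly coupled nodes come arbitrarily close to this limit.

**Proposition 4.** *Let $N=2$, $P=1$ and $W_{12}=\omega\le1/4$. Let $r$ be a quadratic Pisot number with $|r'|+2\omega<1$. Then*
$$\frac{\eta}{2-\log_r|r'|}\le\gamma_c(r)\le\frac{\eta}{2-\log_r(|r'|+2\omega)}.$$

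For the golden ratio, $|r'|=1/r$, so $\gamma_c(r)\to\eta/3$ as $\omega\to0$. Thus the constant $1/3$ in Theorem 3(b) cannot be increased.

## V. Conclusion

With randomized rounding, ADC-DGD needs substantial amplification because amplification itself moves the nodes onto different grids. Integer ratios keep the grids aligned, and irrational Pisot ratios realign them almost surely. No other ratio improves the mean-square threshold. In practice, this suggests rounding the amplifier down to a power of two.

Two questions remain open. We have not determined the almost sure behavior for Salem ratios. For irrational Pisot ratios, we have bounded $\gamma_c$ but have not computed it on a general network.

## Appendix A: Proof of Lemma 1

We use the following form of Chung's lemma [16], here and in (9). If $y_k\ge0$ and $y_{k+1}\le(1-ck^{-\eta})y_k+Ck^{\lambda-\eta}$ for large $k$, then $y_k=O(k^\lambda)$. Since $\eta<1$, this follows by induction for every real $\lambda$.

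(a) Put $U_k=\|\Pi q_k\|$. We have
$$x_k=q_k-e_k/a_k,\qquad \bar q_{k+1}=\bar q_k-\alpha_k\bar g_k+\bar e_{k+1}/a_{k+1},$$
and $\|g_k\|\le C(1+A_k+U_k)$. For $\alpha_k\le1/L$, a gradient step on $f$ contracts distances by $1-\mu\alpha_k$. Hence
$$A_{k+1}\le(1-\mu\alpha_k)A_k+L\alpha_kU_k+Ck^{-\gamma},$$
$$U_{k+1}\le\beta U_k+C\alpha_k(A_k+U_k)+Ck^{-\gamma}.$$
For large $k$, the quantity $y_k=A_k+2L\alpha_kU_k/(1-\beta)$ thus satisfies $y_{k+1}\le(1-\mu\alpha_k/2)y_k+Ck^{-\gamma}$. So $A_k\le Ck^{\eta-\gamma}$, and the second recursion gives $U_k\le Ck^{-\gamma}$. All these constants are uniform in $\gamma\in[0,\eta)$. With (2), this proves the upper bounds.

The function $x\mapsto\max_i\|\nabla f_i(x)\|$ is continuous, positive and coercive by Assumption 1. It therefore has a positive minimum. If $\gamma>0$, then $x_{i,k}-\bar q_k\to0$ uniformly, so $\|g_k\|\ge c$ for large $k$.

(b) Put $v_k=\bar q_k-x^*-\alpha_k\bar g_k$. Independence of the roundings gives $\mathbb E_kA_{k+1}^2=\|v_k\|^2+V_k/(Na_{k+1})^2$. By (a),
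$$\|v_k\|\le(1-\mu\alpha_k)A_k+C\alpha_kk^{-\gamma},\qquad \|v_k\|^2\ge A_k^2-2\alpha_kA_k(LA_k+Ck^{-\gamma}).$$
Young's inequality gives (5).

(c), (d) Since $V_k\le NP/4$, (5) gives $M_k\le Ck^{\eta-2\gamma}$. For large $n$ and $k\ge n$, it also gives $\mathbb E_nA_k^2\le A_n^2+Ck^{\eta-2\gamma}$. Expanding the fourth power, with centered noise of size $O(k^{-\gamma})$, yields
$$\mathbb EA_{k+1}^4\le(1-\mu\alpha_k)\mathbb EA_k^4+Ck^{-2\gamma}M_k+Ck^{-4\gamma}.$$
Chung's lemma gives the fourth-moment bound. The remaining claims follow from Markov's inequality and $\|b_k\|\le Ck^{\gamma-\eta}(1+A_k)$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Iterate the left inequality of (5) over $I_t$. Since $\sum_{I_t}\alpha_k=O(1)$, products of the factors $1-3L\alpha_k$ are bounded below. This proves the first claim. By (1) and (3),
$$\mathbb E_k\|u_{k+1}\|\le\beta\|u_k\|+B\epsilon_k+\|b_k\|+2V_k.\tag{13}$$
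Sum over $I_t$, and use $\theta_k\le\|u_k\|\le B$, $\sum_{I_t}\epsilon_k=O(1)$ and Lemma 1(c). ∎

*Lemma 3.* First take $P=1$. For independent roundings $Q,Q'$, define
$$\psi(y,y')=\mathbb E|Q(y)-Q'(y')|=\mathbb E|y-Q'(y')|.$$
The equality holds because $|\cdot-n|$ is affine on each cell when $n$ is an integer. Thus $\psi$ is symmetric, and it is convex and 1-Lipschitz in each variable. Also $\psi(y,y)=\mathbb E|Q(y)-y|$.

Let $m\in\mathbb Z^N$, $h\in\mathbb R^N$ and $y=Wm+h$. Jensen's inequality in each variable and double stochasticity give
$$\begin{aligned}\mathbb E\Phi(Q(y))+\mathbb E\|Q(y)-y\|_1&=\sum_{i,j}\psi(y_i,y_j)\\&\le\sum_{i,j,l,l'}W_{il}W_{jl'}|m_l-m_{l'}|+2N\|h\|_1\\&=\Phi(m)+2N\|h\|_1.\end{aligned}$$
For general $P$, sum this over coordinates. Now add
$$\mathbb E\|\Pi Q(y)\|\le\beta\|\Pi m\|+\|h\|+\mathbb E\|Q(y)-y\|_1.$$
The rounding errors cancel, leaving
$$\mathbb E\Psi(Q(Zm+h))\le\Psi(m)-(1-\beta)\|\Pi m\|+C\|h\|\le\rho\Psi(m)+C\|h\|.$$

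Finally, write $(1+\epsilon_k)u_k=\Pi m+\vartheta$, with $m$ integral and $\|\vartheta\|=\theta_{k+1}$. By (2) and (3), $u_{k+1}$ has the conditional law of $\Pi Q(Zm+h)+\vartheta$, where $h=(Z-I)\vartheta-b_k$. This proves (6). ∎

## Appendix C: Proof of Lemma 4

For $K\ge1$ to be chosen, set
$$H_k=A_k^2+K\Psi(u_k)/a_k^2+K^2k^{-\gamma}.$$
Let $\Delta_k$ be the increment of the first two terms, so that $H_{k+1}\le H_k+\Delta_k$. Until $K$ is fixed, constants do not depend on it. On the $\mathcal F_k$-measurable event $G_{k+1}$, (4)–(6) give
$$\mathbb E_k\Delta_k\le-\mu\alpha_kA_k^2-(cK-C)k^{-2\gamma}\|u_k\|+CK\alpha_kk^{-\gamma}(1+A_k).$$
Since $\bar q_{k+1}-\bar q_k=\bar d_{k+1}/a_{k+1}$, we also have
$$|\Delta_k|\le C\sqrt{H_k}\,k^{-\gamma}(\|u_k\|+\|d_{k+1}\|)\le CH_k.$$
By (4) and Lemma 1(a), this implies $\mathbb E_k\Delta_k^2\le CH_kk^{-2\gamma}(\|u_k\|+\|b_k\|)$.

The binomial theorem gives
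$$H_{k+1}^\nu\le H_k^\nu+\nu H_k^{\nu-1}\Delta_k+C_\nu H_k^{\nu-2}\Delta_k^2.$$
Take $\mathbb E_k$, and fix $K$ so that the total coefficient of $\|u_k\|$ is negative. Using $A_k^2\ge H_k-Ck^{-\gamma}$ and Young's inequality, we obtain on $G_{k+1}$
$$\mathbb E_kH_{k+1}^\nu\le(1-\mu\alpha_k/4)H_k^\nu+C\alpha_kk^{-\nu\gamma}.$$
As $G_{k+1}\subseteq G_k$, Chung's lemma gives $\mathbb E[H_k^\nu;G_k]=O(k^{-\nu\gamma})$.

In particular, $\mathbb E[\|b_k\|;G_k]=O(k^{\gamma-\eta})$. Sum (6) on these events and use $\sum_{l\le k}\epsilon_l=O(\log k)$. This gives $\sum_{l\le k}\mathbb E[\|u_l\|;G_l]=O(k^{1-\eta+\gamma})$. Since $S_k\le\sum_{l\le k}\|d_l\|_1$, the second claim follows from (4). ∎

## Appendix D: Proof of Lemma 5

*1) There are finitely many states.* Let $w$ be the difference of two entries of $u_k$ in the same coordinate, with $k$ in epoch $j$. Then $w=\sum_{l\le j}n_lr^{j-l}$, where the integer $n_l$ is the net difference of the two nodes' messages in epoch $l$, up to time $k$.

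By (3), Lemma 1(a) and $a_{k+1}/a_k\le2r$, both $w$ and the $n_l$ are bounded independently of $\gamma$. Since $r$ is Pisot, all conjugates of $w$ are bounded too. Only finitely many elements of $\mathbb Z[r]$ satisfy such bounds. So all $u_k$ lie in a finite set $\mathcal S$ that does not depend on $\gamma$.

*2) Steering within an epoch.* Consider one coordinate, and identify vectors that differ by a constant vector. Call $u\mapsto u+D$ *admissible* if $D\in\mathbb Z^N$ and $\|D-(W-I)u\|_\infty<1$. Let $u^{[i]}$ be the vector congruent to $u$ modulo $\mathbb Z^N$ with entries in $(u_i-1,u_i]$. Its range is below one, so staying there is admissible. We claim that $u^{[i]}$ can be reached from $u$ by admissible moves.

Put $\zeta=(W-I)u$. Take $D_l=-1$ if $u_l$ is maximal and $-1<\zeta_l<0$. Otherwise let $D_l$ be $\zeta_l$ rounded toward zero. If $u$ is non-constant with maximum $\lambda$, this move has three properties:

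- No entry below $\lambda$ reaches $\lambda$, because $W$ has positive diagonal.
- No entry at $\lambda$ increases, and at least one decreases, because the graph is connected.
- No entry falls below $\min\{\min u,\lambda-1\}$.

Iterate the move. If the vector becomes constant, the claim holds. Otherwise, the successive maxima $\lambda_0>\lambda_1>\cdots$ lie in the discrete set $X=\bigcup_l(u_l+\mathbb Z)$, and so tend to $-\infty$.

Once $\lambda_n-1$ is below the initial minimum, all entries lie in $[\lambda_n-1,\lambda_n)$ when the level $\lambda_n$ is vacated. Thus $\lambda_{n+1}$ is the next lower point of $X$. Eventually it belongs to $u_i+\mathbb Z$, and the vector is then $u^{[i]}$ up to a constant.

*3) Steering across epochs.* If an epoch ends at $u$, any $(ru)^{[i]}$ can therefore serve as a target for the next epoch. Equal entries stay equal in all later targets. For any chosen pair of nodes, we may prescribe their difference to be any representative in $(-1,1)$ of its class modulo one.

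Let $T(y)=ry\bmod1$. Barge [13] proves that every Pisot number $r$ is *weakly finitary*: each positive $w\in\mathbb Z[1/r]$ equals $y-y'$, where $y,y'\ge0$ have finite greedy base-$r$ expansions and $y'$ is arbitrarily small. Since $r$ is an algebraic integer, $\mathbb Z[r]\subseteq\mathbb Z[1/r]$.

Suppose two entries of a target differ by $w\in\mathbb Z[r]\cap(0,1)$. Choose $y'<1-w$. Then $y,y'\in[0,1)$ and $T^ny=T^ny'=0$ for some $n$. The numbers $T^ly-T^ly'$ lie in $(-1,1)$, and each is congruent modulo one to $r$ times its predecessor. Prescribing these differences merges the pair. After at most $N-1$ merges, the vector is constant.

Treat all coordinates in parallel. As $\mathcal S$ is finite, there are $J$, $m$ and $\delta_1\in(0,1)$, independent of $\gamma$, with the following property. From any state at time $t_j$, we can reach $u_{t_{j+J}}=0$ by prescribing only the last $m$ moves of each of the next $J$ epochs, as functions of the history. Every prescribed move satisfies $\|D-(Z-I)u\|_\infty\le1-2\delta_1$.

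*4) The probability of success.* For large $j$, all these epochs are longer than $m$. When $\|b_k\|\le\delta_1$, (2) shows that a prescribed move has conditional probability at least $\delta_1^{NP}$. So with conditional probability at least $c_0=\delta_1^{NPJm}$, either the plan succeeds or $\|b_k\|>\delta_1$ at one of its $Jm$ steps. The latter event has probability $O(t_j^{-s})$. Hence
$$\mathbb P(u_{t_j}\ne0,\ u_{t_{j+J}}\ne0)\le(1-c_0)p_j+Ct_j^{-s}.$$
By (8), $\mathbb P(u_{t_j}=0,\ u_{t_{j+J}}\ne0)\le Ct_j^{-s}$. Adding the two bounds proves the lemma. ∎

## Appendix E: Proof of Proposition 4

The lower bound is Theorem 3(b). For the upper bound, let $\gamma\le\eta/2$ and put $w(k)=u_{1,k}-u_{2,k}$. Define $Y_j$ from $w_j=w(t_j)$ as in Lemma 6. Since $r$ is quadratic, $Y_j$ is the integer coefficient of $r$ in $rw_j\in\mathbb Z+\mathbb Zr$. Identity (10) holds for all large $j$.

Condition on $\mathcal F_{t_j}$, and suppose $r'Y_j>0$. The negative case is symmetric. During epoch $j+1$, the integer $m_k=r'Y_j+w(k)$ ends at $Y_{j+1}$. By (2), its increments have the conditional law of
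$$Q(\zeta-b_{1,k})+Q'(\zeta+b_{2,k}),\qquad \zeta=-\omega w(k)>-\omega m_k.$$
Write $m^-=\max\{-m,0\}$. The expectation of $m_{k+1}^-$ is nonincreasing and 1-Lipschitz in each of the two rounding arguments. Therefore
$$\mathbb E_km_{k+1}^-\le\mathbb E_k\big(m_k+Q(-\omega m_k)+Q'(-\omega m_k)\big)^-+\|b_k\|_1.$$
The expectation on the right is at most $(1-\omega)|m_k|$ if $m_k\le0$. It equals $\omega^2$ if $m_k=1$. It vanishes if $m_k\ge2$, because then $2\lceil\omega m_k\rceil\le m_k$. Thus
$$\mathbb E_km_{k+1}^-\le(1-\omega)m_k^-+\omega^2+\|b_k\|_1.$$

Iterate this inequality and (3) through the epoch. Up to errors of expected size $O(t_j^{-s})$, we get
$$\mathbb E_{t_j}Y_{j+1}^-\le\omega,\qquad \mathbb E_{t_j}Y_{j+1}=r'Y_j.$$
If instead $Y_j=0$, the next epoch is aligned, and (6) gives $\mathbb E[|Y_{j+1}|;Y_j=0]=O(t_j^{-s})$. Using $|Y|=Y+2Y^-$ and $\mathbb P(Y_j\ne0)\le\mathbb E|Y_j|$, we conclude that
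$$\mathbb E|Y_{j+1}|\le(|r'|+2\omega)\,\mathbb E|Y_j|+Ct_j^{-s}.$$
Here $t_j^{-s}=O(r^{-j})=O(|r'|^j)$. By (10),
$$p_{j+1}\le\mathbb E|Y_j|+\mathbb E|Y_{j+1}|=O\big((|r'|+2\omega)^j\big).$$
Applying (9) with $\kappa=-\log_r(|r'|+2\omega)\in(0,1)$ completes the proof. ∎
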